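# A cube law for approximate fairness in structured prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bello and Honorio showed that fairness constraints can help recover binary node labels from noisy edge observations, provided the two classes have exactly equal attribute sums. Statistical parity concerns whole distributions, however, and holds only up to a tolerance. We ask how small the tolerance must be before fairness moves the threshold for exact recovery. Suppose that each of $k$ real-valued attributes has class distributions within Kolmogorov–Smirnov distance $2D/n$, and is otherwise random. We show that the threshold is governed by $D^3$. The critical tolerance is therefore $n^{-2/3}$, well below the sampling scale $n^{-1/2}$. On regular expanders, the required degree drops from $(\log n)/J$ to $\log(nD^3)/(2J)$ with one attribute, and to $(3\log D)/J$ with two, where $J$ depends only on the edge noise. No fixed number of further attributes lowers it. A semidefinite program attains these thresholds, and no estimator beats them. We also find the order of the noise threshold on square grids, where three attributes give exact recovery in polynomial time at constant noise.

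## 1 Introduction

A basic task in structured prediction is to label the nodes of a graph from local evidence. In the model of Globerson et al. [12], every edge reports whether its endpoints agree, every node reports its label, and each report may be flipped. Exact recovery is possible on graphs with enough expansion [4]. It is limited by the few nodes whose reports are misleading, which is why the known sharp thresholds occur at logarithmic degree [1, 13].

Bello and Honorio [5] observed that fairness of the true labeling $\bar y$ is usable information. They added constraints $\langle a_j,y\rangle=0$ to the semidefinite programming (SDP) relaxation and improved its error bound. Their bound still requires logarithmic degree, its improvement vanishes on square grids, and it has no matching converse. They suggested approximate fairness as a further direction.

For a numerical attribute such as age, equal sums capture only the first moment of statistical parity. We require instead that the attribute have nearly the same distribution in both classes, comparing distribution functions as in fair regression [2]. Sharp thresholds with side information are known when that information is conditionally independent across nodes [3, 9, 16]. Those results do not apply here: each attribute value on its own is independent of its node's label.

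**Contributions.** We determine how accurate parity must be to change the recovery threshold, and how much the threshold then changes. Let the tolerance be $2D/n$ with $D\to\infty$, let $k$ be fixed, and put $J=-\log(2\sqrt{p(1-p)})$ for edge noise $p$. We prove the following thresholds, all attained in polynomial time.

| Regime | Degree on expanders (sharp) | Noise on square grids (order) |
|---|---|---|
| $D\ge n^{1/3}$ | $(\log n)/J$ | $n^{-1/2}$ |
| $D\le n^{1/3}$, $k=1$ | $\log(nD^3)/(2J)$ | $(nD^3)^{-1/4}$ |
| $D\le n^{1/3}$, $k\ge2$ | $(3\log D)/J$ | $D^{-3/2}$ |

The first row is the same as without fairness. One attribute can at most halve the required degree. With two, the threshold depends on $D$ and no longer on $n$.

Several tools come from elsewhere. Fair labelings, read in attribute order, are the sequences of bounded running digital sum studied in coding theory [6, 7]. Imposing constraints under several random orders goes back to Gallager [10], as does the role of the third order in Theorem 3(c). Our count of alternating cycles parallels the first-moment argument for planted matchings [8]. The count of dual cycles in the grid follows [12].

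## 2 Notation and problem formulation

Let $G=(V,E)$ be a connected graph with an even number $n$ of nodes. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. For a vector $W$ and a set $T$ of indices, $W(T)$ is the sum of the entries in $T$.

**Statistical parity.** Let $a_1,\dots,a_k\in\mathbb R^n$ be attributes, each with distinct entries. Let $u_{j,t}$ be the indicator vector of the $t$ nodes of lowest rank under $a_j$. Fix an integer $1\le D\le n/2$. A labeling $y\in\{\pm1\}^n$ is *fair for $a_j$* if

$$\langle \mathbf 1,y\rangle=0\qquad\text{and}\qquad |\langle u_{j,t},y\rangle|\le D\quad\text{for all }t. \tag{1}$$

Equivalently, $y$ is balanced, and the empirical distributions of $a_j$ in its two classes are within Kolmogorov–Smirnov distance $2D/n$. We call $y$ *fair* if (1) holds for every $j$.

**Problem definition.** The truth $\bar y$ is a uniformly random balanced labeling. The attributes have independent entries from a continuous distribution, conditioned on $\bar y$ being fair. This is the analogue of the experiments in [5], where attributes are sampled orthogonally to $\bar y$. By symmetry, given the attributes, $\bar y$ is uniform among the fair labelings.

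For each edge $e=uv$ we observe $X_{uv}=\xi_e\bar y_u\bar y_v$, where $\xi_e=-1$ with probability $p\in(0,1/2)$ and $\xi_e=1$ otherwise. The other entries of $X$ are zero. We also observe each node label, flipped with probability $q\in(0,1/2)$. All flips are independent of each other, of $\bar y$ and of the attributes. An estimator receives $G$, $D$, the attributes and the observations, and must return $\bar y$.

Throughout, $q$ is fixed. It suffices to find $\pm\bar y$, since a majority vote with the node observations then gives the wrong sign with probability at most $e^{-(1-2q)^2n/2}$. Define

$$m=\min\{n,D^3\},\qquad \mu_1=\sqrt{nm},\qquad \mu_k=m\ \ (k\ge2),\qquad \tau=\tfrac12\log\tfrac{1-p}{p}.$$

Note that $\mathbb E\,e^{-\tau\xi_e}=e^{-J}$.

**Remark 1.** Put $S_{j,t}=\langle u_{j,t},\bar y\rangle$. The $k$ *paths* $(S_{j,t})_{0\le t\le n}$ are independent of each other and of $\bar y$. Each is uniform among the paths with steps $\pm1$ that go from $0$ to $0$ inside $[-D,D]$. Given a path, the positive nodes are assigned to its up-steps by a uniform bijection, and likewise the negative nodes to its down-steps. We call $D$ and $-D$ the *walls*.

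## 3 The effect of approximate parity on exact recovery

We soften the constraints in the relaxation of [5]:

$$\max_Y\ \langle X,Y\rangle\quad\text{subject to}\quad Y\succeq0,\quad Y_{vv}=1,\quad \mathbf 1^\top Y\mathbf 1=0,\quad u_{j,t}^\top Yu_{j,t}\le D^2\ \ \text{for all }j,t. \tag{2}$$

An inequality can contribute to a dual certificate only when a path touches a wall. The first lemma describes how often this happens.

**Lemma 1.** *Let $(S_t)$ be one of the paths.*

*(a) For $n/4\le t\le3n/4$ and every integer $r\ge1$, we have $P(|S_t|>D-r)\le Cr^3/m$.*

*(b) Let $I_1,\dots,I_\ell$ be disjoint intervals of times, and assign a wall to each. The probability that the path avoids the assigned wall throughout every $I_i$ is at most $C^\ell\exp(-c\sum_i|I_i|/m)$.*

*Proof.* Put $L=2D+2$ and translate the strip to $\{1,\dots,L-1\}$, with center $o=L/2$. Let $Q$ be the kernel of simple random walk killed on leaving the strip. Set $\varphi(x)=\sin(\pi x/L)$ and $\beta=\cos(\pi/L)$. Then

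$$Q^s(x,x')=\frac2L\sum_{i=1}^{L-1}\cos^s\!\Big(\frac{\pi i}L\Big)\sin\frac{\pi ix}L\,\sin\frac{\pi ix'}L .$$

The terms $i$ and $L-i$ have equal absolute value. For $i\le L/2$ we have $|\sin(\pi ix/L)|\le i\varphi(x)$. Also $\cos(\pi i/L)\le\beta e^{-\pi^2(i^2-1)/(2L^2)}$, since $\log\cos\theta+\theta^2/2$ decreases on $[0,\pi/2)$. Summing gives, for $s\ge1$,

$$Q^s(x,o)\le C\beta^s\varphi(x)\Big(\frac1L+\frac Ls\Big),\qquad Q^n(o,o)\ge\frac{2\beta^n}L . \tag{3}$$

The second bound holds because all terms are nonnegative when $n$ is even.

(a) At most $2r$ states $x$ are involved, and each has $\varphi(x)\le\pi r/L$. By (3) and $L\le n+2$, the probability of each is

$$\frac{Q^t(o,x)Q^{n-t}(x,o)}{Q^n(o,o)}\le Cr^2\Big(\frac1{L^3}+\frac L{n^2}\Big)\le\frac{Cr^2}m .$$

(b) If $n\le L^3$, then $n\le64m$ and the claim is trivial. Assume $n>L^3$, so that $m=D^3$.

Let $P^*$ be the law of the Markov chain started at $o$ with kernel $Q(x,x')\varphi(x')/(\beta\varphi(x))$. Put $n'=n-L^2$. An initial segment of length $n'$ that ends at $x$ has probability

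$$2^{-n'}\,\frac{Q^{L^2}(x,o)}{Q^n(o,o)}\le C(2\beta)^{-n'}\varphi(x),$$

which is $C$ times its probability under $P^*$. Discarding the last $L^2$ times changes the claimed bound by a constant factor. It therefore suffices to work under $P^*$.

Let $Q'$ be the restriction of $Q$ to $\{1,\dots,L-2\}$. Its positive eigenvector $\sin(\pi x/(L-1))$ is within constant factors of $\varphi$ on that set. The corresponding eigenvalue is $\beta'=\cos(\pi/(L-1))\le\beta e^{-\pi^2/L^3}$. From any $x\le L-2$, the chain thus avoids the upper wall for $s$ steps with probability

$$\frac{(Q'^s\varphi)(x)}{\beta^s\varphi(x)}\le C(\beta'/\beta)^s\le Ce^{-cs/m}.$$

The lower wall is symmetric. Applying the Markov property at the start of each interval completes the proof. ∎

**Definition 1.** A nonempty set $T\subseteq V$ is *removable for $a_j$* if $\bar y$ still satisfies (1) after its entries in $T$ are replaced by zero.

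A removable set has equally many nodes of each sign.

**Lemma 2.** *Fix $\bar y$ and a set $T$ with $\ell$ nodes of each sign. Then $T$ is removable for $a_j$ with probability at most $(C\ell m/n)^\ell$.*

*Proof.* Consider a placement of the nodes of $T$ at ranks $t_1<\dots<t_{2\ell}$. Given any path, this placement has probability at most

$$\Big[\tfrac n2\big(\tfrac n2-1\big)\cdots\big(\tfrac n2-\ell+1\big)\Big]^{-2}\le(2e/n)^{2\ell}.$$

On the interval $[t_{2i-1},t_{2i})$, removing $T$ shifts the path by an odd integer determined by the placement. For $T$ to be removable, the path must avoid the wall toward which it is shifted. Apply Lemma 1(b), and sum over the order of the nodes, the ranks $t_{2i-1}$ and the gaps $t_{2i}-t_{2i-1}$. The total is at most

$$(2e/n)^{2\ell}\,(2\ell)!\,\frac{n^\ell}{\ell!}\,(Cm)^\ell\le(C'\ell m/n)^\ell.\qquad∎$$

For $W\in\mathbb R^n$, define $Z(W)=\frac1n\sum_ve^{-\tau W_v}$. In our applications, $W_v$ is the margin of evidence for the true label of $v$. The next lemma finds dual multipliers that compensate for all negative margins at once.

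**Lemma 3.** *Fix $\bar y$ and $W$. With probability at least $1-C\mu_kZ(W)$, there is a vector*

$$h=\nu\mathbf 1+\sum_{j\le\min(k,2)}\ \sum_t\gamma_{j,t}S_{j,t}\,u_{j,t} \tag{4}$$

*such that $\bar y_vh_v<W_v$ for all $v$. Here $\nu\in\mathbb R$, $\gamma_{j,t}\ge0$, and $\gamma_{j,t}=0$ unless $|S_{j,t}|=D$.*

*Proof.* Write $Z=Z(W)$. Among the sets $T$ with $\ell$ nodes of each sign, the number with $W(T)\le0$ is at most

$$\sum_Te^{-\tau W(T)}\le\Big(\frac{(nZ)^\ell}{\ell!}\Big)^2\le\Big(\frac{enZ}\ell\Big)^{2\ell}. \tag{5}$$

For $k\ge2$, call $T$ an *obstruction* if $W(T)\le0$ and $T$ is removable for both $a_1$ and $a_2$. By (5), Lemma 2 and independence, the expected number of obstructions is at most

$$\sum_{\ell\ge1}(CmZ)^{2\ell}. \tag{6}$$

For $k=1$, an obstruction is a removable *pair* $T$ with $W(T)\le0$. Their expected number is at most $CnmZ^2$. In both cases an obstruction exists with probability at most $C\mu_kZ$, since this bound is trivial unless $\mu_kZ$ is small. Assume that there is none.

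Build a directed graph on two copies of $\{1,\dots,n\}$, called lines.

- Line 1 has an arc $t\to t+1$ unless $S_{1,t}=D$, and an arc $t+1\to t$ unless $S_{1,t}=-D$. These arcs have weight zero.
- Line 2 is built in the same way from the second path, and then its arcs are reversed. If $k=1$, line 2 is instead a single vertex.
- Each node $v$ gives an arc of weight $W_v$ between its ranks on the two lines. This arc leaves line 1 if $\bar y_v=1$ and enters line 1 otherwise.

Take a simple directed cycle that meets both lines, and let $T$ be the set of nodes whose arcs it uses. On line 1 the cycle follows disjoint segments, each from a negative node to a positive node. Removing $T$ raises the first path by one along the rightward segments, lowers it by one along the leftward segments, and changes nothing else. By the definition of the arcs, $T$ is removable for $a_1$. The same argument applies to $a_2$ if $k\ge2$, while $|T|=2$ if $k=1$. Hence $W(T)>0$.

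Cycles within one line have weight zero. We can therefore lower the weights of all node arcs slightly without creating a negative cycle. Let $F(x)$ then be the least weight of a directed path starting at $x$, the empty path included. For each arc $x\to x'$ of weight $\omega$, we have $F(x)\le\omega+F(x')$.

Put $f_1=F$ on line 1 and $f_2=-F$ on line 2. Let $h_v$ be the sum of $f_1$ and $f_2$ at the ranks of $v$. The node arcs give $\bar y_vh_v<W_v$. The line arcs show that $f_j(t)-f_j(t+1)$ can be positive only if $S_{j,t}=D$, and negative only if $S_{j,t}=-D$. Writing this difference as $\gamma_{j,t}S_{j,t}$ and telescoping gives (4). ∎

**Theorem 1.** *Let $G$ be $d$-regular with adjacency matrix $A$, and let $\lambda=\|A-\frac dn\mathbf 1\mathbf 1^\top\|$. For all $k\ge1$, all $D$ and every balanced $\bar y$, the matrix $\bar y\bar y^\top$ is the unique solution of (2) with probability at least*

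$$1-C\mu_k\exp\!\big(-Jd+\tau(5\lambda+8d^{5/6})\big)-e^{-n}.$$

*Proof.* Put $\kappa=5\lambda+8d^{5/6}$. We first show that, with probability at least $1-e^{-n}$,

$$x^\top Xx\le\kappa\qquad\text{for all unit vectors }x\perp\bar y. \tag{7}$$

Write $\operatorname{diag}(\bar y)X\operatorname{diag}(\bar y)=(1-2p)A+R$. The first summand contributes at most $\lambda$ on $\mathbf 1^\perp$. By Hoeffding's inequality and a union bound over pairs of sign vectors, with probability at least $1-4^ne^{-4n}$ we have $z^\top Rz'\le4n\sqrt d$ for all $z,z'\in[-1,1]^n$.

Split a unit vector as $x=x'+x''$, where $x'$ keeps the entries larger than $d^{1/6}/\sqrt n$ in absolute value. Then $\|x'\|_1\le\sqrt n\,d^{-1/6}$. Since $|R|\le2A$ entrywise,

$$x^\top Rx=x''^\top Rx''+x'^\top R(x+x'')\le4d^{5/6}+4|x'|^\top A|x|\le8d^{5/6}+4\lambda .$$

This proves (7).

Let $M_v=\bar y_v(X\bar y)_v=\sum_{e\ni v}\xi_e$ and $W_v=M_v-\kappa$. The vector $W$ is independent of the attributes, and $\mathbb EZ(W)=e^{\tau\kappa-Jd}$. So with the stated probability, (7) holds and Lemma 3 provides $h$. Define

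$$\Lambda=\operatorname{diag}(M_v-\bar y_vh_v)-X+\sum_{j,t}\gamma_{j,t}u_{j,t}u_{j,t}^\top+\frac\nu n\big(\mathbf 1\bar y^\top+\bar y\mathbf 1^\top\big).$$

By (4), $\Lambda\bar y=0$. Every $M_v-\bar y_vh_v$ exceeds $\kappa$, so (7) makes $\Lambda$ positive definite on $\bar y^\perp$. A feasible $Y$ satisfies $Y\mathbf 1=0$, and hence

$$\langle X,\bar y\bar y^\top-Y\rangle=\langle\Lambda,Y\rangle+\sum_{j,t}\gamma_{j,t}\big(D^2-u_{j,t}^\top Yu_{j,t}\big)\ge0 .$$

Equality forces the range of $Y$ into the span of $\bar y$. The diagonal constraints then give $Y=\bar y\bar y^\top$. ∎

## 4 Discussion

In the bound of [5], fairness improves the exponent, while the prefactor remains of order $n$. In Theorem 1 it reduces the prefactor from $n$ to $\mu_k$. We now show that no estimator does better.

A count of fair labelings would suggest a different critical scale. Their fraction among all labelings is at most $\beta^n\le e^{-cn/D^2}$, so fairness excludes almost everything once $D$ is polynomially smaller than $\sqrt n$. Exact recovery, however, must exclude labelings that are close to the truth. Fairness does so only where a path approaches a wall, and the density of such times is of order $D^{-3}$.

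### 4.1 On the optimality of the threshold

In this subsection $k$ is fixed, $D\to\infty$, and constants may depend on $k$. We first bound the number of erased labels that fairness can restore.

**Lemma 4.** *Let $B\subseteq V$ be deterministic, with $|B|\mu_k/n\to\infty$. Then the number of fair labelings that agree with $\bar y$ outside $B$ tends to infinity in probability.*

*Proof.* Choose integers $g\to\infty$ with $g^{100}\le m$ and $g^9\le|B|\mu_k/n$. Set

$$r=g^2,\qquad w=\lfloor m/g^7\rfloor,\qquad K=\Big\lfloor\frac n{3w}\Big\rfloor,\qquad b=\begin{cases}2\lceil g\sqrt K\rceil,&k=1,\\ gK,&k\ge2.\end{cases}$$

For large $n$ we have $b\le|B|$, so we may assume $|B|=b$.

*Windows.* In each attribute order, take $K$ disjoint windows of $w$ consecutive ranks inside $[n/4,3n/4]$. Call a window *good* if $|S_{j,t}|\le D-2r$ throughout it. By Lemma 1(a), a window fails to be good with probability at most $Cwr^3/m\le C/g$. With probability $1-o(1)$, at least half of the windows in each order are therefore good.

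Also, $\max_{j,t}|S_{j,t}|\le m^{0.6}$ with probability $1-o(1)$. This is automatic if $D\le n^{0.6}$. Otherwise $m=n$, and the bound holds for an unconstrained bridge by Hoeffding's inequality for sampling without replacement. Conditioning the bridge on the wider strip only increases its probability. Since $w\ge6m^{0.6}$ for large $n$, every window then has at least $w/3$ steps of each sign.

Fix paths with these two properties. Call a relabeling of $B$ *safe* if, in every order, it changes nodes only in good windows, changes at most $r$ nodes per window, and preserves the label sum of each window. A safe relabeling moves each path by at most $2r$, and only inside good windows. It is therefore fair.

*An independent model.* Let each node of $B$ independently choose a uniform label and then, independently in each order, a uniform step of that sign. The true law makes these choices without replacement. Its density with respect to the independent model is at most

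$$(1-2b/n)^{-(k+1)b}=e^{O(b^2/n)}. \tag{8}$$

This is $1+o(1)$ for $k=1$, and $e^{o(b)}$ for $k\ge2$. We count safe relabelings in the independent model.

*The case $k=1$.* Expose the first $b/2$ nodes in turn. Since $b=o(K)$, each has conditional probability at least $c$ of being positive and landing in a good window that is still unoccupied. With probability $1-o(1)$, at least $cb$ good windows thus receive a positive node.

Each remaining node is, independently, negative and in one of those windows with probability at least $cb/K$. As $b^2/K\to\infty$, the number of such nodes tends to infinity in probability. Each gives a different safe relabeling, by a swap within its window. By (8), the same conclusion holds under the true law.

*The case $k\ge2$.* In every good window, mark $\lfloor w/3\rfloor$ steps of each sign. Expose the nodes in turn. *Accept* a node if all its $k$ steps are marked and each of its windows holds fewer than $r$ accepted nodes. At most $b/r=K/g$ windows per order are ever full, so each node is accepted with conditional probability at least $c$. The number $b'$ of accepted nodes is thus at least $cb$, except with probability $e^{-cb}$.

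Condition, for every node and order, on whether its step is marked and, if so, on its window. This information determines the accepted nodes. Its law does not depend on the labels, because equally many steps of each sign were marked. The labels of the accepted nodes are therefore still uniform on $\{\pm1\}^{b'}$.

Their vector of window sums takes at most $(r+1)^{kK}=e^{o(b)}$ values. Except with probability $e^{o(b)}2^{-b'/2}$, at least $2^{b'/2}$ labelings of the accepted nodes share the realized value. All of these are safe. The total failure probability is at most $e^{-cb}$, which remains $o(1)$ after multiplication by (8). ∎

We pass from erasures to noise by the standard erasure decomposition of a binary channel (see [15]).

**Lemma 5.** *Suppose that $G$ has an independent set of $n_0$ nodes of degree $d$, and that*

$$\frac{n_0}n\,\mu_k\,P\big(\mathrm{Bin}(d,p)=\lceil d/2\rceil\big)\to\infty .$$

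*Then every estimator returns $\bar y$ with probability $o(1)$.*

*Proof.* Reveal all labels outside the independent set. Each remaining label is seen through its own $d$ edges and its node observation. Let $P_+$ and $P_-$ be the laws of these observations under the two labels, and put $\rho=\sum\min(P_+,P_-)$. Restricting the sum to outcomes where exactly $\lceil d/2\rceil$ edges favor the negative label gives

$$\rho\ge2q\,P\big(\mathrm{Bin}(d,p)=\lceil d/2\rceil\big).$$

Write $P_\pm=\rho R_0+(1-\rho)R_\pm$ for probability distributions $R_0,R_+,R_-$. The observations can then be simulated by someone who sees all labels except on a random set $B$, which contains each of the $n_0$ nodes independently with probability $\rho$. This set is independent of $\bar y$ and of the attributes.

Since $\mu_k\le n$, we have $\rho n_0\to\infty$, so $|B|\ge\rho n_0/2$ with probability $1-o(1)$. Given $B$, the attributes and the labels outside $B$, the truth is uniform among the fair completions. By Lemma 4, their number tends to infinity in probability. ∎

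**Theorem 2.** *Fix $p$, $k$ and $\eta>0$. Let $D\to\infty$, and let $G$ be $d$-regular.*

*(a) If $Jd\ge(1+\eta)\log\mu_k$ and $\lambda=o(d)$, then (2), followed by a majority vote, recovers $\bar y$ with probability $1-o(1)$.*

*(b) If $Jd\le(1-\eta)\log\mu_k$, then every estimator recovers $\bar y$ with probability $o(1)$.*

*Proof.* Note that $\mu_k\to\infty$. In (a) this forces $d\to\infty$, and the failure probability in Theorem 1 is at most $C\mu_ke^{-(1-o(1))Jd}+e^{-n}=o(1)$.

In (b), take an independent set with $n_0\ge n/(d+1)$. The binomial probability in Lemma 5 is at least $c_pe^{-Jd}/(d+1)$ for some $c_p>0$. Since $d=O(\log\mu_k)$, the quantity in that lemma is $\Omega(\mu_k^\eta/\log^2\mu_k)$, which diverges. ∎

### 4.2 Square grids

Theorem 1 needs expansion, but Lemma 3 applies to any margins that are independent of the attributes. On the grid we compute such margins using planarity. We rely on three algorithmic facts.

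1. Maximum cut is solvable in polynomial time on graphs embedded in a fixed orientable surface, for integer weights of polynomially bounded absolute value [11].
2. The incidence matrix of a union of two laminar families is totally unimodular [17, Chapter 41]. In the variables $(y_v+1)/2$, the constraints (1) amount to integer bounds on a chain of sets. We can therefore maximize a linear function over the labelings fair for two attributes in polynomial time, even with some labels prescribed.
3. Given such an optimizer, the $n$ best solutions can be listed in polynomial time [14].

**Theorem 3.** *Let $G$ be the $N\times N$ grid, with $N\ge4$ even and $n=N^2$.*

*(a) For all $k\ge1$, $D$ and $p$, a randomized polynomial-time algorithm finds $\pm\bar y$ with probability at least $1-C\mu_k(p^2+p/n)$. This tends to one if $\mu_kp^2\to0$.*

*(b) If $k$ is fixed, $D\to\infty$ and $\mu_kp^2\to\infty$, then every estimator succeeds with probability $o(1)$.*

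*(c) If $k\ge3$, and $D$ and $p\le cD^{-3/2}$ are fixed, then a polynomial-time algorithm succeeds with probability $1-o(1)$.*

*Proof.* (a) We may assume $p\le1/64$, as the bound is otherwise trivial. Let $H(y)=\frac12y^\top Xy$. Choose a reference node $v_0$ uniformly at random, set $s_{v_0}=2$, and for $v\ne v_0$ put

$$s_v=\tfrac12\Big(\max_{y_v=y_{v_0}}H(y)-\max_{y_v=-y_{v_0}}H(y)\Big).$$

These maxima ignore fairness. Each is a maximum cut problem on the grid with one additional heavy edge. That graph embeds in the torus, so Fact 1 applies. Using Fact 2, return a maximizer of $\langle s,y\rangle$ among the labelings fair for the first $\min(k,2)$ attributes.

Set $W_v=\bar y_{v_0}\bar y_vs_v$, and suppose that the vector $h$ of Lemma 3 exists. Let $y\ne\bar y$ be feasible and differ from $\bar y$ on $T$. By (1) and (4), $\langle h,y\rangle\le\langle h,\bar y\rangle$. Hence

$$\tfrac12\,\bar y_{v_0}\langle s,\bar y-y\rangle=W(T)>\sum_{v\in T}\bar y_vh_v\ge0 .$$

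The feasible set is closed under negation, so the unique maximizer is $\bar y_{v_0}\bar y$. It remains to bound $\mathbb EZ(W)$.

Let $y$ maximize $H$ subject to $y_vy_{v_0}\ne\bar y_v\bar y_{v_0}$. The edges $uu'$ with $y_uy_{u'}\ne\bar y_u\bar y_{u'}$ separate $v$ from $v_0$. They therefore contain a bond, that is, a minimal edge cut $\partial U$, which also separates these two nodes. Flipping $y$ on $U$ corrects the product $y_vy_{v_0}$ and changes $H$ by $2\xi(\partial U)$. Thus $W_v\ge\xi(\partial U)$.

Take $U$ to be the smaller side of each bond. Averaging over $v_0$ gives

$$\mathbb E_{v_0}Z(W)\le\bar Z:=\frac{2p}n+\frac2n\sum_{\text{bonds }\partial U}|U|\,e^{-\tau\xi(\partial U)} .$$

Bonds correspond to simple cycles of the planar dual, and a bond with $\ell$ edges has $|U|\le\ell^2$. Cycles that avoid the outer face have $\ell\ge4$, and there are at most $4n3^\ell$ of length $\ell$. At most $4N3^\ell$ cycles of length $\ell$ pass through the outer face. These have $\ell\ge3$, except for the four corner cuts with $\ell=2$. With $z=e^{-J}\le2\sqrt p\le1/4$, we obtain

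$$\mathbb E\bar Z\le\frac{2p}n+C\Big(z^4+\frac{z^3}N+\frac{z^2}n\Big)\le C\Big(p^2+\frac pn\Big).$$

Lemma 3 now gives (a).

(b) The interior contains an independent set of $(N-2)^2/2$ nodes of degree four, and $P(\mathrm{Bin}(4,p)=2)\ge p^2$. Apply Lemma 5.

(c) For every $v_0$, use Fact 3 to list the $n$ labelings with the largest $\langle s,y\rangle$ among those fair for $a_1$ and $a_2$. Keep the first that is also fair for $a_3$, if there is one. Return the most frequent result, up to sign.

We first note that $\bar Z-\mathbb E\bar Z\to0$ in probability. The expected contribution of bonds with more than $\ell_0$ edges tends to zero as $\ell_0\to\infty$, uniformly in $n$. For fixed $\ell_0$, the other $O(n)$ summands are bounded, and each shares edges with boundedly many others. Their contribution to $\bar Z$ thus has variance $O(1/n)$.

Consequently, with probability $1-o(1)$, at least three quarters of the references have $Z(W)\le4\bar Z\le Cp^2$. Condition on $\bar y$ and $X$, and fix such a reference. If the constant in (c) is small enough, the quantity $CmZ$ in (6) is at most $1/2$.

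Call $y\ne\bar y$ a *rival* if it is fair for $a_1$ and $a_2$ and its disagreement set $T$ has $W(T)\le0$. Removing $T$ from $\bar y$ gives $(y+\bar y)/2$, so $T$ is removable for every attribute for which $y$ is fair. By (6), the expected number of rivals is at most one. Hence $\bar y_{v_0}\bar y$ is on the list with probability at least $1-1/n$.

By Lemma 2, a rival with $|T|=2\ell$ is fair for the independent attribute $a_3$ with probability at most $\min\{1,(C\ell m/n)^\ell\}\le C\ell m/n$. The expected number of rivals that are fair for $a_3$ is therefore at most

$$\frac{Cm}n\sum_{\ell\ge1}\ell\,4^{-\ell}=O(1/n).$$

Each such reference thus yields $\pm\bar y$ with probability $1-O(1/n)$. By Markov's inequality, more than half of all references do so with probability $1-o(1)$. ∎

## 5 Concluding remarks

Approximate statistical parity begins to move the threshold for exact inference at tolerance $n^{-2/3}$. Below that scale, one attribute forces errors to occur in nearby pairs. A second forces them to close into cycles, and this removes the dependence on the number of nodes.

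These gains concern typical attributes. If $D\ge3$ and the labels alternate along every attribute order, then every swap of two labels remains fair.

We leave two questions open. The first is the threshold when $k$ grows with $n$, where our converse no longer applies. The second is the critical tolerance for averaged measures of disparity, such as the Wasserstein distance, under which the paths have no walls to touch.

## References

1. E. Abbe, A. S. Bandeira, A. Bracher and A. Singer. Decoding binary node labels from censored edge measurements: phase transition and efficient recovery. *IEEE Trans. Network Science and Engineering*, 2014.
2. A. Agarwal, M. Dudík and Z. S. Wu. Fair regression: quantitative definitions and reduction-based algorithms. *ICML*, 2019.
3. A. R. Asadi, A. Davoodi, R. Javadi and F. Parvaresh. Exact recovery in the data block model. arXiv:2602.05852, 2026.
4. K. Bello and J. Honorio. Exact inference in structured prediction. *NeurIPS*, 2019.
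5. K. Bello and J. Honorio. Fairness constraints can help exact inference in structured prediction. arXiv:2007.00218, 2020.
6. M. Blaum, S. Litsyn, V. Buskens and H. C. A. van Tilborg. Error-correcting codes with bounded running digital sum. *IEEE Trans. Information Theory*, 1993.
7. T. M. Chien. Upper bound on the efficiency of dc-constrained codes. *Bell System Technical Journal*, 1970.
8. J. Ding, Y. Wu, J. Xu and D. Yang. The planted matching problem: sharp threshold and infinite-order phase transition. *Probability Theory and Related Fields*, 2023.
9. M. Esmaeili, H. M. Saad and A. Nosratinia. Semidefinite programming for community detection with side information. arXiv:2105.02816, 2021.
10. R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.
11. A. Galluccio, M. Loebl and J. Vondrák. Optimization via enumeration: a new algorithm for the max cut problem. *Mathematical Programming*, 2001.
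12. A. Globerson, T. Roughgarden, D. Sontag and C. Yildirim. How hard is inference for structured prediction? *ICML*, 2015.
13. B. Hajek, Y. Wu and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming: extensions. *IEEE Trans. Information Theory*, 2016.
14. E. L. Lawler. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*, 1972.
15. T. Richardson and R. Urbanke. *Modern Coding Theory*. Cambridge University Press, 2008.
16. H. Saad and A. Nosratinia. Community detection with side information: exact recovery under the stochastic block model. arXiv:1805.08901, 2018.
17. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
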